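# On the Stability of the Interchange of Subdifferentiation and Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Wets proved that, for a convex integrand with nonrandom effective domain, each subgradient $v$ of the expectation is the mean of a summable random subgradient. We ask how regularly this multiplier can depend on $v$, in the interior of the range of $v$. Under their hypotheses, some choice is continuous on a dense $G_\delta$ set. However, on every full-dimensional polyhedron other than $\mathbb R^n$, $n\ge2$, there is an integrand with three affine pieces for which every choice is discontinuous, with singular limits, at almost every point of an open set. Its slopes only just fail to be summable. With a fixed number of pieces and summable coefficients, some choice is Lipschitz at almost every point. For finite integrands with $k$ pieces and slopes of norm at most one, we also consider the weights that a multiplier puts on the pieces. For fixed $n$, the worst-case volume of the set where their pointwise Lipschitz constant must exceed $A$ is of exact order $\min\{1,k^n/A\}$.

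---

This note concerns the stability of the rule for subdifferentiating under the expectation sign. We construct examples that limit how far the rule can be strengthened, and prove the positive results that match them.

Let $(\Omega,\mathcal A,P)$ be a probability space and $f:\Omega\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ a normal convex integrand. Write $F(x)=Ef(\cdot,x)$ and $L^1=L^1(\Omega,\mathcal A,P;\mathbb R^n)$. Conjugates are denoted by $f^*$ and $F^*$. Our standing assumptions are:

(1) $\operatorname{cl}\operatorname{dom}f(\omega,\cdot)=D$ a.s., where $D$ is a fixed set with nonempty interior;

(2) $f(\cdot,x)$ is summable for every $x\in\operatorname{int}D$.

Then

$$\partial F(x)=\{Eu \mid u\in L^1,\ u(\omega)\in\partial f(\omega,x)\text{ a.s.}\}.\tag{3}$$

Up to summability conventions, this is the case of the trivial σ-field in the theorem of Rockafellar and Wets [13]; it also follows from [15, Theorem 7.47]. The proof in [13] starts from a subgradient in $(L^\infty)^*$ and uses (1) to replace its singular part by a summable function. We keep to the trivial σ-field, since any limitation found there is also a limitation of the conditional theorem.

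Let $V=\operatorname{int}\operatorname{dom}F^*$. For $v\in V$, the function $F(x)-v\cdot x$ has bounded level sets, and its minimizers are the points $x$ with $v\in\partial F(x)$. Fix such a point. A *multiplier* for $v$ is a function $u\in L^1$ with $Eu=v$ and $u(\omega)\in\partial f(\omega,x)$ a.s. By Fenchel's inequality this means

$$Eu=v,\qquad Ef^*(\cdot,u)\le F^*(v),\tag{4}$$

so the notion does not depend on $x$. By (3), multipliers exist. A *selection* assigns a multiplier $u(v)$ to each $v\in V$. Can (3) be strengthened so as to provide a continuous selection, at least at almost every $v$?

Later versions of (3), such as those of Pennanen and Perkkiö [12] and of Correa, Hantoute and Pérez-Aros [6], concern one subgradient at a time. The closest results we know on dependence are the following.

- For finitely many scenarios and polyhedral $f$, multipliers solve a parametric linear program. They are Lipschitz by the theorems of Hoffman [7] and of Walkup and Wets [17], with a constant that depends on the conditioning of the data.
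- Samet [14] obtained continuous right inverses for nonatomic vector measures.
- For general convex sets, continuous splitting of a sum can fail; see Balashov and Repovš [2], and also Akemann, Shell and Weaver [1].

For $n=1$ there is no difficulty. Interpolate linearly between the one-sided derivatives of $f(\omega,\cdot)$, and at an endpoint of $D$ add a constant to the one-sided derivative. The resulting selection is nondecreasing in $v$, so $\|u(v)-u(v')\|_1=|v-v'|$.

For $n\ge2$, Theorem 1 shows that the singular functionals eliminated in [13] can return as unavoidable limits, on a set of full measure in an open set. Theorem 2 shows that this set is always of first category. Theorem 3 gives matching upper and lower bounds for piecewise linear integrands with bounded slopes. Its Corollary shows that the moment condition in Theorem 1 cannot be improved.

**THEOREM 1.** *Let $n\ge2$, and let $D\ne\mathbb R^n$ be a polyhedron with nonempty interior. Let $\varphi:\mathbb R_+\to\mathbb R_+$ be nondecreasing, with $\varphi(s)/s\to0$ as $s\to\infty$. There are an integrand $f$ with effective domain $D$ and a nonempty open set $O\subset V$ with the following properties.*

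*(a) On $D$, $f(\omega,\cdot)$ is a maximum of three affine functions, and $|f(\omega,x)|\le c(1+|x|)$ for a constant $c$. The largest norm $L(\omega)$ of the three slopes satisfies $E\varphi(L)<\infty$.*

*(b) For $v\in O$, the minimizer of $F(x)-v\cdot x$ is unique and is a Lipschitz function of $v$. Almost every $v\in O$ has a bounded multiplier.*

*(c) For almost every $v\in O$ there is a sequence $v^\nu\to v$ such that, for any multipliers $u^\nu$ for $v^\nu$, every weak-star cluster point of $(u^\nu)$ in $(L^\infty)^*$ has a nonzero singular part. The $v^\nu$ can be taken outside any prescribed null set.*

*In particular, every selection is discontinuous at almost every point of $O$, even for the weak topology of $L^1$.*

*Proof.* An affine change of variables affects the statement only by changing constants and replacing $\varphi(s)$ by $\varphi(c's)$. So assume that $D\subset\{x_n\le0\}$ and that $[0,1]^{n-1}\times\{0\}$ lies in the relative interior of a facet.

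Take nonempty closed nowhere dense sets $C_1\subset C_2\subset\cdots$ in $[0,1]$ whose union $C$ has measure one. For each $l$, choose pairwise disjoint intervals

$$I_{lj}=[t_{lj}-\rho_{lj},\,t_{lj}+\rho_{lj}]\subset(0,1)\setminus C_l,\qquad \rho_{lj}>0,\quad j=1,2,\dots,$$

that accumulate exactly at the points of $C_l$. To do so, take a sequence in $C_l$ that clusters at every point of $C_l$, and place $I_{lj}$ within distance $1/j$ of its $j$th term. The earlier intervals can be avoided because they are at positive distance from $C_l$. Choose also $q_{lj}\ge2^{j+1}$ with $\varphi(q_{lj})/q_{lj}\le2^{-j}$.

A scenario is a quadruple $\omega=(i,t,r,q)$, and

$$f(\omega,x)=\max\{x_i-t-r,\ \ t-x_i-r,\ \ qx_n\}\quad\text{for }x\in D,\tag{5}$$

with $f=+\infty$ off $D$. The distribution of $\omega$ is as follows.

- There are disjoint events $A_{lj}$ of probability $2^{-l}/q_{lj}$. On $A_{lj}$ we have $i=1$, $t=t_{lj}$ and $q=q_{lj}$, while $r$ is uniform on $(\rho_{lj}/2,\rho_{lj})$.
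- On the remaining event, which has probability at least $1/2$, we have $r=q=0$, and $(i,t)$ is uniform on $\{1,\dots,n-1\}\times(0,1)$.

On $D$ we have $-1\le f\le1+|x|$. Moreover $E\varphi(L)\le\varphi(1)+\sum_{l,j}2^{-l-j}$. This proves (a).

Fix $x=(y,0)$ with $y\in(0,1)^{n-1}$. Almost surely $|y_i-t|\ne r$, and then

$$\partial f(\omega,x)=a(\omega,y)+\mathbb R_+e_n,\qquad
a(\omega,y)=\begin{cases}\operatorname{sign}(y_i-t)\,e_i&\text{if }|y_i-t|>r,\\ q\,e_n&\text{if }|y_i-t|<r.\end{cases}\tag{6}$$

For each $l$, at most one $I_{lj}$ contains $y_1$. So the last coordinate of $Ea(\cdot,y)$ lies in $[0,1]$. For $m<n$, its $m$th coordinate is $\gamma_m(y_m)$, where

$$\gamma_m(s)=P(i=m,\ t+r<s)-P(i=m,\ t-r>s).$$

Since $t+r$ and $t-r$ have densities, $\gamma_m$ is absolutely continuous. The scenarios with $r=0$ give $\gamma_m'\ge1/(n-1)$ a.e. on $(0,1)$. Thus $\gamma=(\gamma_1,\dots,\gamma_{n-1})$ maps $(0,1)^{n-1}$ onto an open box $B$, and its inverse is Lipschitz.

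Put $O=B\times(1,\infty)$. If $v=(\gamma(y),v_n)\in O$, then adding a suitable positive multiple of $e_n$ to $a(\cdot,y)$ gives a summable selection of (6) with mean $v$. Hence $v\in\partial F(y,0)$, and $O\subset V$. The map $v\mapsto(y,0)$ is a Lipschitz selection of $\partial F^*$ on an open set, so it equals $\nabla F^*$.

Since $\gamma_1$ takes null sets to null sets, $y_1\in C$ for almost every $v\in O$. Fix such a $v$, with $y_1\in C_l$. Then $y_1$ lies in no $I_{l'j}$ with $l'\ge l$, so $a(\cdot,y)$ is bounded. This proves (b).

Now take $j_\nu\to\infty$ with $t_{lj_\nu}\to y_1$. Choose $v^\nu=(\gamma(y^\nu),v_n^\nu)\to v$ in $O$ with $|y_1^\nu-t_{lj_\nu}|<\rho_{lj_\nu}/2$. This is an open condition, so a null set can be avoided. By (6), any multiplier $u^\nu$ for $v^\nu$ satisfies

$$u^\nu_n\ge0\ \text{ a.s.},\qquad u_n^\nu\ge q_{lj_\nu}\ \text{ a.s. on }A_{lj_\nu}.$$

Consequently, for each $m$, the integral of $u_n^\nu$ over $\bigcup_{j\ge m}A_{lj}$ is eventually at least $2^{-l}$. The last component of any weak-star cluster point therefore gives mass at least $2^{-l}$ to each of these sets. As the sets decrease to the empty set, the cluster point is not countably additive. □

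The next result is in the spirit of the first-class selectors of Jayne and Rogers [8]. By Theorem 1, however, local weak compactness is not available. We use almost sure convergence instead, together with a strict convexity argument of the kind found in Visintin [16].

**THEOREM 2.** *Under (1) and (2) there is a selection whose restriction to any nonempty relatively closed set $S\subset V$ is norm continuous at the points of a dense $G_\delta$ subset of $S$. In particular, this holds for $S=V$.*

*Proof.* For $v\in V$, let $R(v)$ be the set of measurable $z:\Omega\to\mathbb R^n$ such that

$$E[f(\cdot,y)+f^*(\cdot,z)-z\cdot y]\le F(y)+F^*(v)-v\cdot y\quad\text{for all }y\in\operatorname{int}D.\tag{7}$$

The expression in brackets is nonnegative, and it is convex and lower semicontinuous in $z$. Subtract its values at $n+1$ affinely independent points $y$. This shows that $R(v)$ is bounded in $L^1$, locally uniformly in $v$. Condition (7) can therefore be rewritten as

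$$Ef^*(\cdot,z)+\sigma_D(v-Ez)\le F^*(v),$$

where $\sigma_D$ is the support function of $D$. By (4), $R(v)$ contains the multipliers, so it is nonempty. By (1), we have $f^*(\omega,z+w)\le f^*(\omega,z)+\sigma_D(w)$. Hence

$$z+v-Ez\ \text{ is a multiplier for }v\text{ whenever }z\in R(v).\tag{8}$$

This is the correction used in [13].

Let $\psi(z)=(1+|z|^2)^{1/2}$ and $m(v)=\inf_{z\in R(v)}E\psi(z)$. Suppose that $v^\nu\to v$ in $V$ and $z^\nu\in R(v^\nu)$. By Komlós' theorem [10], every bounded sequence in $L^1$ has a subsequence whose Cesàro means converge a.s. For $(z^\nu)$, any such limit belongs to $R(v)$, by convexity, Fatou's lemma and the continuity of $F^*$ on $V$. Applying this to arbitrary subsequences, and using convexity and Fatou's lemma again, we get

$$m(v)\le\liminf E\psi(z^\nu),\qquad m(v)\le\liminf E\psi\Big(\frac{z^\nu+z}2\Big)\quad\text{for }z\in R(v).\tag{9}$$

Thus $m$ is lower semicontinuous. The same argument with $v^\nu=v$ shows that the infimum is attained. The minimizer $z(v)$ is unique because $\psi$ is strictly convex.

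Suppose now that also $m(v^\nu)\to m(v)$, and write $z^\nu=z(v^\nu)$ and $z=z(v)$. By (9), the nonnegative functions

$$\tfrac12\psi(z^\nu)+\tfrac12\psi(z)-\psi\big(\tfrac12(z^\nu+z)\big)$$

have means tending to zero. For fixed $z$, this expression is continuous in $z^\nu$, positive for $z^\nu\ne z$, and nondecreasing along rays from $z$. Hence $z^\nu\to z$ in probability. Scheffé's lemma gives $\psi(z^\nu)\to\psi(z)$ in $L^1$. Since $|z^\nu|\le\psi(z^\nu)$, it follows that $z^\nu\to z$ in $L^1$.

By (8), $u(v)=z(v)+v-Ez(v)$ is a selection. Its restriction to $S$ is continuous wherever $m|_S$ is. A finite lower semicontinuous function on the Baire space $S$ is continuous on a dense $G_\delta$ set. □

We turn to finite integrands with bounded slopes,

$$f(\omega,x)=\max_{1\le j\le k}\,[a_j(\omega)\cdot x-b_j(\omega)],\qquad |a_j|\le1,\quad E|b_j|<\infty.\tag{10}$$

Here $V$ is contained in the unit ball. Let $\Pi$ be the set of measurable maps from $\Omega$ to the probability simplex of $\mathbb R^k$, with distances measured by $\|\pi\|=E\sum_j|\pi_j|$.

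If $\pi\in\Pi$ and $E\sum_j\pi_ja_j=v\in\partial F(x)$, then

$$E\sum_j\pi_jb_j-F^*(v)=E\sum_j\pi_j\,[f(\cdot,x)-a_j\cdot x+b_j]\ge0.\tag{11}$$

When equality holds, we call $\pi$ a *weighting* for $v$. This means that $\pi$ is carried a.s. by the pieces that are maximal at $x$. In that case $\sum_j\pi_ja_j$ is a multiplier, and the passage from weighting to multiplier is 1-Lipschitz.

Given a choice of weightings $\pi(v)$, $v\in V$, put

$$\Lambda_\pi(v)=\sup_{v'\in V,\ v'\ne v}\frac{\|\pi(v')-\pi(v)\|}{|v'-v|}.$$

Define $\Lambda_u$ in the same way for a selection of multipliers. We write vol for outer Lebesgue measure.

**THEOREM 3.** *For every $n\ge1$ there are positive constants $c_n$ and $K_n$ such that the following hold for all $k\ge2$.*

*(a) Every integrand (10), on any probability space, has a choice of weightings with*

$$\operatorname{vol}\{\Lambda_\pi>A\}\le K_n\min\{1,k^n/A\}\quad\text{for all }A>0.$$

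*(b) For every $A>0$ there is an integrand (10) with $n$ equally likely scenarios for which every choice of weightings has*

$$\operatorname{vol}\{\Lambda_\pi>A\}\ge c_n\min\{1,k^n/A\}.$$

*For $n\ge2$, statement (b) also holds for selections of multipliers, with $\Lambda_u$ and $k^{n-1}$ in place of $\Lambda_\pi$ and $k^n$.*

The bound in (a) involves neither the number of scenarios nor any condition number. It rests on a packing inequality for balls of unequal radii. The walk in its proof extends the argument of Chazelle and Welzl [4] for hyperplanes. Sharper forms of the vertex count are due to Bihan [3]; for the use of the Euler characteristic, compare [11].

**LEMMA.** *Consider a random list of $k$ affine functions on $\mathbb R^n$. Let $x_1,\dots,x_m$ be points at each of which the index $J(x_i)$ of the largest function is a.s. unique. Suppose that $0<r_i\le1/2$ and*

$$\Pr\{J(x_i)\ne J(x_{i'})\}>r_i+r_{i'}\quad\text{for }i\ne i'.$$

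*Then $\sum_ir_i^n\le(n\kappa)^n$, where $\kappa=k+n+2$.*

*Proof.* By the law of large numbers, for all large $N$ we can find $N$ lists with two properties. Each list has a unique maximal piece at every $x_i$. For $i\ne i'$, more than $(r_i+r_{i'})N$ of the lists have different maximal pieces at $x_i$ and $x_{i'}$.

Add $n+1$ pieces to each list. Choose their slopes so that their convex hull contains the old slopes in its interior, and their constant terms so that they are not maximal at any $x_i$. Each old piece is now maximal only on a bounded set.

A small perturbation preserves these properties and puts the pieces in general position. By this we mean that, if the $\nu$th list has $1+d_\nu$ maximal pieces at some point, the $\sum_\nu d_\nu$ equations expressing these ties have linearly independent linear parts.

Let $T_\nu$ be the set where the $\nu$th list has at least two maximal pieces. A point lies in at most $n$ of the $T_\nu$. Call it a *vertex* if it lies in exactly $n$ of them.

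*There are at most $\binom Nn\kappa^n$ vertices.* The intersection of $n$ of the $T_\nu$ is finite. The complement of each $T_\nu$ is a disjoint union of at most $\kappa-1$ open convex polyhedra. Multiplying out, we can write the indicator of the intersection as a signed sum of at most $\kappa^n$ indicators of open convex polyhedra. Now apply the additive Euler characteristic, which assigns $(-1)^d$ to a nonempty relatively open convex polyhedron of dimension $d$. It shows that the intersection has at most $\kappa^n$ points.

*If $X$ is an intersection of $j<n$ of the $T_\nu$, every component of $X$ is unbounded.* Here $X=\mathbb R^n$ if $j=0$. Since $X$ is a finite union of closed polyhedra, it suffices to show that $|z|^2$ has no local maximum on $X$.

Consider the ties of these $j$ lists at a point $z\in X$. If they give fewer than $n$ equations, then $z$ is the midpoint of a segment in $X$. Otherwise, one of the lists has at least three maximal pieces. For each of these pieces $s$, there is a direction $w_s\ne0$ along which $s$ falls behind the other maximal pieces at unit rate, while all the remaining ties persist. Thus $z+\varepsilon w_s\in X$ for small $\varepsilon>0$. The sum of the $w_s$ preserves all $n$ ties, so it is zero. In either case $z$ is not a local maximum.

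*Many vertices can be reached from $x_i$.* Let $t=t_i=\lfloor r_iN/n\rfloor-n$. We build paths from $x_i$ in $n$ stages. After $j$ stages, a path ends in an intersection $T_{\nu_1}\cap\dots\cap T_{\nu_j}$ and has met at most $j(t+n)\le N/2$ of the sets $T_\nu$.

Suppose $j<n$. For each $T_\nu$ not yet met, the endpoint lies in the same bounded region of the $\nu$th list as $x_i$. By the preceding claim, the path can be continued inside the intersection until it has met all these sets, of which there are at least $t$. Order them by time of first meeting. We may stop on reaching any one of the first $t$, and call it $T_{\nu_{j+1}}$. At most $t+n$ new sets have then been met.

This produces $t^n$ different sequences $(\nu_1,\dots,\nu_n)$, hence at least $t^n/n!$ different vertices. Each is joined to $x_i$ by a path meeting at most $r_iN$ of the $T_\nu$.

No vertex is obtained from two different points $x_i$ and $x_{i'}$, because every path between these points meets more than $(r_i+r_{i'})N$ of the $T_\nu$. Therefore $\sum_it_i^n\le N^n\kappa^n$. Divide by $N^n$ and let $N\to\infty$. □

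*Proof of Theorem 3.* (a) We may assume $V\ne\emptyset$. For $\tau>0$ let

$$F_\tau(x)=\tau E\log\sum_je^{(a_j\cdot x-b_j)/\tau},\qquad
p_j(\omega,x)=\frac{e^{(a_j\cdot x-b_j)/\tau}}{\sum_se^{(a_s\cdot x-b_s)/\tau}}.$$

Then $F\le F_\tau\le F+\tau\log k$ and $\nabla F_\tau(x)=E\sum_jp_j(\cdot,x)a_j$.

The function $F_\tau$ is strictly convex. Otherwise, for some $w\ne0$, the numbers $a_j\cdot w$ would a.s. not depend on $j$. Then $F$ would be affine in the direction $w$, contrary to $V\ne\emptyset$. Hence $x_\tau=\nabla F_\tau^*$ is well defined and continuous on $V$.

The map $\pi^\tau(v)=p(\cdot,x_\tau(v))$ is therefore norm continuous, and $E\sum_j\pi_j^\tau(v)a_j=v$. In particular,

$$\|\pi^\tau(v)-\pi^\tau(v')\|\ge|v-v'|.\tag{12}$$

Let $\xi_1,\dots,\xi_k$ be independent standard Gumbel variables, independent of $\omega$, and let $J(x)$ maximize $a_j\cdot x-b_j+\tau\xi_j$. For each $x$ this index is a.s. unique. By the standard Gumbel identity, its law given $\omega$ is $p(\omega,x)$. Consequently

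$$\|\pi^\tau(v)-\pi^\tau(v')\|\le2\Pr\{J(x_\tau(v))\ne J(x_\tau(v'))\}.\tag{13}$$

Let $U_\tau$ be the open set $\{\Lambda_{\pi^\tau}>A\}$. For each $v\in U_\tau$, choose $v'\in V$ with

$$\|\pi^\tau(v')-\pi^\tau(v)\|>A\delta,\qquad\delta=|v'-v|\le2.$$

Fix a compact subset of $U_\tau$. By Vitali's covering lemma, there are finitely many such points $v_i$, with associated $v_i'$ and $\delta_i$, such that the open balls $B(v_i,2\delta_i)$ are disjoint and the balls $B(v_i,6\delta_i)$ cover the compact set.

By continuity, the segment $[v_i,v_i']$ contains points $y_{il}$ with

$$\|\pi^\tau(y_{il})-\pi^\tau(v_i)\|=l\delta_i,\qquad l=0,1,\dots,\lfloor A\rfloor.$$

Two of these points with the same $i$ have images at least $\delta_i$ apart. For $i\ne i'$, the images are at least $\delta_i+\delta_{i'}$ apart, by (12). In view of (13), the Lemma applies to the points $x_\tau(y_{il})$ with radii $\delta_i/5$. It gives $A\sum_i(\delta_i/5)^n\le(n\kappa)^n$, whence

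$$\operatorname{vol}U_\tau\le\operatorname{vol}B(0,1)\,\frac{(30n\kappa)^n}{A}.\tag{14}$$

It remains to let $\tau\to0$, as in the entropic method for linear programs [5]. Put

$$b(\pi)=E\sum_j\pi_jb_j,\qquad H(\pi)=E\sum_j\pi_j\log\pi_j.$$

The set $\Pi$ is weakly compact. On $\Pi$, the functional $b$ is weakly continuous, while $H$ is bounded, strictly convex and weakly lower semicontinuous.

By Gibbs' inequality, $\pi^\tau(v)$ minimizes $b+\tau H$ subject to $E\sum_j\pi_ja_j=v$, and the minimum is $F_\tau^*(v)\le F^*(v)$. By (11), every weak cluster point as $\tau\to0$ is a weighting for $v$. For any weighting $\pi'$ for $v$, (11) also gives $b(\pi^\tau(v))\ge b(\pi')$, and hence $H(\pi^\tau(v))\le H(\pi')$. Therefore $\pi^\tau(v)$ converges weakly to the unique weighting $\pi(v)$ that minimizes $H$.

The norm is weakly lower semicontinuous. So each point of $\{\Lambda_\pi>A\}$ belongs to $U_{1/m}$ for all large $m$. By Fatou's lemma, (14) holds for $\{\Lambda_\pi>A\}$ as well. Since $\kappa\le(n+2)k$ and $V\subset B(0,1)$, this proves (a).

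(b) We compose sawtooth maps, in the manner of Klee and Minty [9]. Let $m=k-1$, let $\varepsilon_j\in\{0,1\}$ be the parity of $j$, and put $x_{n+1}=0$. For the scenarios $i=1,\dots,n$, define

$$f(i,x)=\max_{0\le j\le m}\Big[\frac{j}{2m}x_i-\frac{\varepsilon_j}4x_{i+1}-\beta_ij^2\Big].\tag{15}$$

The slopes have norm less than one.

Given $j_1,\dots,j_n\in\{0,\dots,m-1\}$, determine $x_n,\dots,x_1$ in turn by requiring the pieces $j_i$ and $j_i+1$ of scenario $i$ to be equal. The finitely many possible values of $x_{i+1}$ depend only on $\beta_{i+1},\dots,\beta_n$. We can therefore choose $\beta_n,\dots,\beta_1$ in turn so that $\beta_i>|x_{i+1}|/4$ in all cases. The bracket in (15) then has negative second differences in $j$. So its maximizers are exactly $j_i$ and $j_i+1$.

Let $Z:[0,1]\to[0,1]$ be the piecewise linear function with $Z(j/m)=\varepsilon_j$. Its slopes are $\pm m$. For $v$ in the cube $(0,\frac1{4n})^n$, define

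$$s_1=2nv_1,\qquad s_{i+1}=2nv_{i+1}+\tfrac12Z(s_i).\tag{16}$$

All the $s_i$ lie in $(0,1)$. Choose $j_i$ with $j_i\le ms_i\le j_i+1$, and take the corresponding point $x$.

Consider weights carried by the pieces $j_i$ and $j_i+1$. Their mean slope is $v$ exactly when the mean of $j/m$ in scenario $i$ equals $s_i$ for every $i$. Hence $v\in\partial F(x)$, and the weighting and the multiplier for $v$ are unique.

By (16), increasing $v_1$ by a small $\eta$ moves $s_n$ by $2n(m/2)^{n-1}\eta$. Looking only at scenario $n$, we obtain

$$\Lambda_\pi\ge8(m/2)^n,\qquad\Lambda_u\ge(m/2)^{n-1}$$

throughout the cube.

Finally, replace $x_1$ by $\theta x_1$ in (15), where $0<\theta\le1$. The cube becomes a box of volume $\theta(4n)^{-n}$. The first bound is divided by $\theta$, and so is the second when $n\ge2$. Take $\theta=\frac12\min\{1,(m/2)^p/A\}$, with $p=n$ for weightings and $p=n-1$ for multipliers. Since $m/2\ge k/4$, the assertion follows. □

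For weightings, Theorem 3 determines the order in both $k$ and $A$. For multipliers with $n\ge2$, it determines the order in $A$ but leaves the exponent of $k$ between $n-1$ and $n$.

**COROLLARY.** *Let $D$ be a polyhedron with nonempty interior. Suppose that $f(\omega,x)=\max_{j\le k}[a_j(\omega)\cdot x-b_j(\omega)]$ on $D$ and $f=+\infty$ off $D$, with all $a_j$ and $b_j$ summable. Then some selection satisfies*

$$\limsup_{v'\to v}\frac{\|u(v')-u(v)\|_1}{|v'-v|}<\infty\quad\text{for almost every }v\in V.$$

*Proof.* Let $g(\omega,x)$ be the same maximum on all of $\mathbb R^n$, and let $L=1+\max_j|a_j|$. Fix an integer $R\ge1$. By Hoffman's bound [7], the distance to $D$ is at most a constant times the largest violation of its defining inequalities. So there is a finite polyhedral convex function $p$ that vanishes on $D$ and satisfies $p\ge(R+EL)\operatorname{dist}(\cdot,D)$. For $|v|<R$, the functions $Eg(\cdot,x)+p(x)-v\cdot x$ and $F(x)-v\cdot x$ have the same infimum and the same minimizers.

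Let $L_0>0$ bound the slopes of $p$, and put $c=EL+L_0$. Adjoin a point $\omega_0$ to $\Omega$, and use the probability $(LP+L_0\delta_{\omega_0})/c$. The integrand equal to $g/L$ on $\Omega$ and to $p/L_0$ at $\omega_0$ has the form (10), after repeating pieces if necessary. Its expectation is $(Eg+p)/c$.

For $v\in V$ with $|v|<R$, let $\tilde u$ be the multiplier for $v/c$ supplied by Theorem 3(a), and set

$$u(\omega)=L(\omega)\tilde u(\omega)+L_0\tilde u(\omega_0).$$

At a point of $D$, subgradients of $p$ are normal to $D$. Hence $u$ is a multiplier for $v$. The map $\tilde u\mapsto u$ is linear with norm at most $c$, so $u$ has the stated property almost everywhere in $V\cap\{|v|<R\}$. Use this selection on the shell $R-1\le|v|<R$, for $R=1,2,\dots$. □

## Application

Consider the two-stage linear program

$$\text{minimize }\ EQ(\cdot,x)-v\cdot x\ \text{ over }x\in D,\qquad
Q(\omega,x)=\min\{c\cdot y\mid Wy=h(\omega)-T(\omega)x,\ y\ge0\}.\tag{17}$$

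Here $D$ is a polyhedron with nonempty interior, and $W$ has full row rank. Assume that $Q(\omega,\cdot)$ is finite on $D$, so that recourse is relatively complete. On $D$ we then have

$$Q=\max_j\lambda_j\cdot(h-Tx),$$

where the $\lambda_j$ are the vertices of $\{\lambda\mid W^\top\lambda\le c\}$. If $u$ is a multiplier, the mean-zero function $u-v$ is a price system for the nonanticipativity constraint.

If $h$ and $T$ are summable, the Corollary provides prices that are Lipschitz at almost every $v\in V$. No other assumption on the distribution is needed.

The integrand (5) is also of this type, since it is the least $y$ satisfying

$$y\ge x_i-t-r,\qquad y\ge t-x_i-r,\qquad y\ge qx_n.$$

The recourse matrix is fixed, the right-hand side is bounded, and only the entry $q$ of the technology matrix fails to be summable. If $D$ is bounded, we may add a large redundant bound on $|y|$. The program then has uniformly bounded feasible sets, bounded costs, a uniformly strictly feasible policy and a constant first-stage domain. These are the hypotheses of the application in [13]. By Theorem 1 they do not give prices that are even weakly continuous almost everywhere. Nor does any additional condition $E\varphi(|T|)<\infty$ with $\varphi$ nondecreasing and $\varphi(s)=o(s)$.

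*Remark.* Piecewise linearity cannot be dropped from the Corollary, even when $P$ has finite support and the integrand is Lipschitz.

Take the sets $C_l$, $C$ and the intervals $I_{lj}$ from the proof of Theorem 1. Let $\theta_l$ be a tent of height one on each $I_{lj}$ and zero elsewhere, and put $\theta=\sum_l3^{-l}\theta_l$. Then $0\le\theta\le1/2$, and $\theta$ is continuous at each point of the dense set $[0,1]\setminus C$. If $l$ is the first index with $s\in C_l$, the oscillation of $\theta$ at $s$ along this dense set is at least $3^{-l}/2$.

On $\mathbb R^2$, give equal probability to

$$f(1,x)=\sup_{0\le s\le1}\,[sx_1+\theta(s)x_2-s^2/2],\qquad f(2,x)=|x_2|.$$

For $0<s<1$, the set $\partial f(1,(s,0))$ contains $(s,\theta(s))$, and it reduces to this point when $s\notin C$. Thus $v=(s/2,v_2)$ belongs to $\partial F(s,0)$ whenever $|v_2|<1/4$. For $s\notin C$, its multiplier must take the value $(s,\theta(s))$ in the first scenario. Every selection is therefore discontinuous at each point of $(0,\frac12)\times(-\frac14,\frac14)$ with $2v_1\in C$, that is, almost everywhere in this rectangle.
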